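# Mechanism Design with Reported Beliefs: How Many Samples Does It Take to Learn an Optimal Single-Bidder Mechanism?

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller can earn much more when a bidder's value is correlated with an external signal. Albert, Conitzer, and Stone (2017) showed that this extra revenue cannot be learned from samples of values and signals if the correlation may be arbitrarily weak. We consider one item, one risk-neutral bidder, and samples that record each past bidder's exact value and *belief* about the signal. Suppose that, in some unknown affine coordinates, beliefs have a $d$-dimensional density lying under a fixed exponential envelope. Every log-concave distribution of beliefs qualifies, and values may depend on beliefs arbitrarily. We prove that $\tilde\Theta(\epsilon^{-(d+1)})$ samples are necessary and sufficient to come within an additive $\epsilon$ of the optimal Bayesian revenue. The constants depend on $d$ and the envelope, but not on the strength of the correlation or the number of signals. Learning becomes impossible if the belief reports, the density bound, or the tail bound is removed.

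## 1 Introduction

Procurement contracts and advertising slots are routinely sold by auction. With many bidders, competition does most of the seller's work (Bulow and Klemperer 1996). In a thin market, revenue depends on what the seller knows about the bidders.

Knowledge of correlation is especially valuable. Crémer and McLean (1985) showed that side bets on a correlated signal can extract the full surplus. For example, let the value $v$ be uniform on $[0,1]$, and let a binary signal equal 1 with probability $\frac12+rv$. The best posted price earns $1/4$. For any $r>0$, however small, there is a signal-contingent price with conditional expectation $v$, and it earns $1/2$.

Can such a mechanism be learned? Fu et al. (2014) showed that samples suffice for finitely many candidate distributions satisfying the Crémer–McLean condition. Albert, Conitzer, and Stone (2017) considered candidates converging to an independent distribution. Under an interiority assumption, no finite number of samples lets the seller beat the independent optimum by a fixed margin along the tail of the sequence. Later sample bounds accordingly depend on how strong or well conditioned the correlation is (Yang and Bei 2021; Albert et al. 2022).

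In the model of Albert, Conitzer, and Stone, the bidder knows the distribution and reports it to the mechanism. Yet the samples from earlier rounds contain no such reports. We ask what the seller can learn if she keeps them. We allow each bidder his own private distribution, so beliefs vary over a continuum and need not determine values. Full surplus extraction then generally fails, and the next bidder's belief is one the seller has never seen.

### Contribution

We call a distribution *diffuse* if its beliefs satisfy the density condition in the abstract (Assumption 1). For a single bidder and diffuse $d$-dimensional beliefs, we determine the sample complexity up to logarithmic factors.

- From $\tilde O(\epsilon^{-(d+1)})$ exact reports, the seller can learn a mechanism within $\epsilon$ of optimal (Theorem 3). The mechanism is exactly incentive compatible and individually rational. The benchmark has unrestricted payments, and the samples may be public.
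- The exponent $d+1$ is optimal, even for uniformly distributed beliefs (Theorem 2).
- Without belief reports, or without either half of the density condition, no number of samples suffices (Theorem 1).
- With $\tilde O(\epsilon^{-(3d/2+5)})$ reports, solving one linear program suffices (Theorem 4).

For a binary signal, $d=1$. With diffuse beliefs, the optimal correlated mechanism can then be learned from $\tilde O(\epsilon^{-2})$ reports, essentially as fast as a monopoly price, however weak the correlation.

## 2 Background

### 2.1 Problem Description

A seller offers one item to one risk-neutral bidder. After the bidder acts, an external signal $\omega$ from a finite set $\Omega$ is observed. The bidder's *type* $(v,b)\in[0,1]\times\Delta(\Omega)$ consists of a value and a belief, and is drawn from a distribution $\mu$. Beliefs are correct: given the type, $\omega$ has distribution $b$. In the notation of Albert, Conitzer, and Stone, a bidder with type $\theta$ and private distribution $\pi$ has $b=\pi(\cdot|\theta)$.

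### 2.2 Mechanisms and Bidder Utility

**Definition 1 (Contract).** A contract $c=(p,x)\in[0,1]^\Omega\times\mathbb R^\Omega$ specifies an allocation probability and a payment for each signal. We write
$$q_c(b)=p\cdot b,\qquad t_c(b)=x\cdot b,\qquad u_c(v,b)=v\,q_c(b)-t_c(b).$$

**Definition 2 (Optimal Mechanism).** A mechanism measurably assigns contracts to types. It is *Bayesian incentive compatible* (IC) if no type prefers another type's contract, and *ex-interim individually rational* (IR) if every type has nonnegative utility. $\mathrm{OPT}(\mu)$ is the supremum of the expected payment, $\mathrm{Rev}$, over mechanisms that are IC and IR on a set of types of probability one.

**Definition 3 (Menu).** A menu $M$ is a finite set of contracts containing the null contract $(0,0)$. Each type takes a best contract, breaking ties toward larger $q_c(b)$.

A menu is IC and IR for all types. For any mechanism with that property, let $U(v,b)$ be the supremum of $u_c(v,b)$ over its contracts and the null contract, for $v\ge0$. This function is convex in each argument. Its right derivative $q$ in $v$ lies in $[0,1]$. The expected payment $t$ of a type satisfies Myerson's (1981) formula
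$$t(v,b)\le v\,q(v,b)-U(v,b)=\int_{[0,v]}z\,dq(z,b)-U(0,b), \tag{1}$$
with equality for menus. We write $U_M,q_M,t_M$ to indicate the menu. The difference quotient $D_h(v,b)=(U(v+h,b)-U(v,b))/h$ is nondecreasing in $h$, and
$$q(v,b)\le D_h(v,b)\le q(v+h,b). \tag{2}$$

For $0<\alpha\le\frac12$, let $M_\alpha$ be $M$ with all payments multiplied by $1-\alpha$. Then $U_{M_\alpha}(v,b)=(1-\alpha)U_M(v/(1-\alpha),b)$. Evaluating the contract chosen from each menu in the other menu gives
$$t_M\ \le\ T_M:=\frac{U_{M_\alpha}-U_M}{\alpha}\ \le\ \frac{t_{M_\alpha}}{1-\alpha}. \tag{3}$$

**Lemma 1 (Menus Suffice).** $\mathrm{OPT}(\mu)$ is the supremum of $\mathrm{Rev}(M)$ over menus.

*Proof.* Take a mechanism as in Definition 2 with finite revenue, so that its utility $U$ is integrable. Let $M^1\subset M^2\subset\cdots$ be menus whose union is dense in the set consisting of its contracts and the null contract. Almost surely, $U_{M^i}\to U$ and $\liminf U_{M^i_\alpha}\ge U+\alpha t$. Hence $\liminf T_{M^i}\ge t$. Also $T_{M^i}\ge t_{M^i}\ge-U$. Apply Fatou's lemma and (3), and let $\alpha\to0$. ∎

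## 3 Learning Optimal Mechanisms

### 3.1 Beliefs as Data

**Definition 4 (Learner).** A learner sees $N$ independent samples $(v,b,\omega)$ and outputs a mechanism that is IC and IR for all types. It has *accuracy* $\epsilon$ on a class of distributions if, for every $\mu$ in the class, its output earns at least $\mathrm{OPT}(\mu)-\epsilon$ with probability at least $1-\epsilon$.

Such samples can be collected at arbitrarily small cost from bidders who do not return. Alongside the current sale, ask for $v$ and $b$. Pay a small multiple of the quadratic score of the reported belief, and with small probability replace the sale by a uniformly random price applied to the reported value. Truthful answers are then uniquely optimal.

**Assumption 1 (Diffuse Beliefs).** Let $d\ge1$. A distribution $\mu$ is *$(d,\sigma)$-diffuse* if its beliefs lie in a $d$-dimensional affine subspace and, in some affine coordinates $y\in\mathbb R^d$ on that subspace, have density at most $\sigma e^{-\|y\|_1}$.

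The learner knows $d$ and $\sigma$, but not the subspace or the coordinates. Nothing is assumed about the distribution of $v$ given $b$. Shrinking all beliefs toward their mean preserves the assumption, so it permits arbitrarily weak correlation.

Every log-concave density on $\mathbb R^d$ with mean zero and identity covariance is at most $C_de^{-c_d\|y\|}$, for positive constants depending only on $d$ (Kim and Samworth 2016). Thus all $d$-dimensional log-concave belief distributions are diffuse, with $\sigma$ depending only on $d$.

### 3.2 Limits on Learning

**Theorem 1 (Inapproximability Without the Hypotheses).** For no $N$ is there a learner of accuracy $1/10$ in any of the following settings.

(a) There are two signals and beliefs are log-concave, but the samples contain only $(v,\omega)$.

(b) There are two signals and beliefs have density at most 1 in some affine coordinate, with no tail bound.

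(c) There are three signals and beliefs lie on a fixed circle.

*Proof.* For (a) and (b), identify $b$ with the probability of signal 1. Under $\mu_r$, let $v$ be uniform on $[0,1]$ and $b=\frac12+rv$, so that $\mathrm{OPT}(\mu_r)=\frac12$. Obtain $\mu_r'$ by adding to $b$ independent noise, uniform on $[-\frac14,\frac14]$. Put $\nu=(1-\beta)\mu_r+\beta\mu'_r$, where $0<r\le\beta/20$. A posted price shows that $\mathrm{OPT}(\nu)\ge\frac14$.

Suppose a mechanism has nonnegative revenue under $\nu$. Then $\mathbb E_\nu U\le1$. For $v\le2$, the nonnegative convex function $U(v,\cdot)\le U(0,\cdot)+2$ therefore has integral $O(1/\beta)$ over $[0.3,0.7]$. Hence it is $O(1/\beta)$-Lipschitz on $[0.45,0.55]$. By (1) and (2), for $h\le1$ and types in the support of $\mu_r$,
$$t(v,b)\le v\,q(v+h,\tfrac12)-U(v+h,\tfrac12)+h+O\big(r/(\beta h)\big).$$
By the identity in (1), applied to $U(\cdot+h,\frac12)$, the first two terms total at most the payment under a lottery over posted prices. Their mean is thus at most $\frac14$. With $h=\sqrt{r/\beta}$, revenue under $\mu_r$ is at most $\frac14+O(\sqrt{r/\beta})$.

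For small $r/\beta$, no mechanism is therefore within $1/10$ of optimal for both $\mu_r$ and $\nu$. For (a), take $\beta=1$. Both belief distributions are log-concave, and the two laws of $(v,\omega)$ coincide. For (b), take $\beta=1/(100N)$. Both densities are at most 1 in the coordinate $(b-\frac12)/r$, and the laws of the samples are within $1/100$ in total variation.

For (c), let $b$ be uniform on $100N$ points of the circle, and give each point the value $\frac12$ or $1$ by a fair coin. For each point there is an affine function that vanishes there and is at least 1 at the other points. Selling at that point's value plus this function extracts the full surplus.

For the learner's mechanism, (1) gives $t\le\bar t:=\int_{[0,v]}z\,dq\in[0,v]$. At an unsampled point, $\bar t$ has mean at most $\frac12$ over the coin, whereas $v$ has mean $\frac34$. So $\mathbb E_\mu[v-\bar t]$ lies in $[0,1]$ and has mean above $0.24$. It therefore exceeds $1/10$ with probability above $1/10$. ∎

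**Theorem 2 (Lower Bound).** Let $d\ge1$, and let beliefs be uniform on a known $d$-dimensional parallelotope in $\Delta(\Omega)$, so that $\mu$ is $(d,e^d)$-diffuse. A learner with small accuracy $\epsilon$ on this class needs $N\ge c_d\,(\epsilon\log(1/\epsilon))^{-(d+1)}$ samples, where $c_d>0$ depends only on $d$.

*Proof.* Use coordinates in which $y$ is uniform on $[0,1]^d$. Divide $W=[\frac{13}{16},\frac{14}{16}]\times[0,1]^d$ into cubes of side $h$, where $1/(16h)$ is an integer. Fix a smooth function $\chi$ with compact support in the open unit cube, such that $\psi=\partial_v^2\chi$ has $\|\psi\|_\infty=1$. Note that $\int\psi=0$. Let $\chi_j,\psi_j$ be these functions transported to cube $j$.

Draw independent uniform signs $\xi_j$. For small $\kappa>0$, define values in $[\frac12,1]$ by
$$z\Pr(v\ge z\mid y)=\tfrac12+\kappa h\sum_j\xi_j\psi_j(z,y),\qquad \tfrac12\le z\le1.$$
On $W$ the density is $1/(2v^2)+O(\kappa)\in[\frac12,1]$, so this is a valid distribution.

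*An informed seller.* Let $\Psi$ equal $0$ up to $\frac34$, equal $2(z-\frac34)^2$ on $[\frac34,1]$, and have slope 1 thereafter. The convex function $U_0=\Psi(v+\|y\|_2^2/(16d))$ is strongly convex on $W$, where $\partial_v^2U_0=4$. For a small constant $c_0>0$, the function
$$U_\xi=U_0+c_0h^2\sum_j\xi_j\chi_j$$
is therefore convex. It vanishes for $v\le\frac12$ and has $v$-derivative 1 at $v=1$.

Each tangent plane of $U_\xi$ is the utility of a contract whose allocation does not depend on the signal. Giving each type its tangent plane is IC and IR, with equality in (1). Thus
$$\mathrm{OPT}\ge\tfrac12+\kappa h\sum_j\xi_j\int\psi_j\,(4+c_0\xi_j\psi_j)=\tfrac12+c_1\kappa h,\qquad c_1=\tfrac{c_0}{16}\int\psi^2 .$$

*A learner.* By (1), its revenue is at most $\frac12+\kappa hG$, where
$$G=\sum_j\xi_ja_j,\qquad a_j=\mathbb E_y\int\psi_j(z,y)\,dq(z,y),\qquad \sum_j|a_j|\le1.$$
Suppose $N\le h^{-(d+1)}$, and let $N_j$ count the samples in cube $j$. The likelihood factors over the cubes, and each sample in cube $j$ moves the log-odds of $\xi_j$ by $O(\kappa)$. Hence $|\mathbb E[\xi_j\mid\text{samples}]|=O(\kappa N_j)$. Given the signs, each $N_j$ is binomial with mean at most 1, so $\mathbb Ee^{N_j}\le e^2$ and $\mathbb E\max_jN_j=O(\log(1/h))$. Taking $\kappa=c_2/\log(1/h)$ with $c_2$ small gives $\mathbb EG\le c_1/4$.

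Choose $h=O(\epsilon\log(1/\epsilon))$ with $\epsilon\le c_1\kappa h/2$. Accuracy $\epsilon$ would force $G\ge c_1/2$ with probability $1-\epsilon$. Since $G\ge-1$, this contradicts $\mathbb EG\le c_1/4$ for small $\epsilon$. ∎

### 3.3 Reported Beliefs Imply Near Optimal Revenue

From now on, implicit constants depend only on $d$ and $\sigma$, and $\tilde O$ also hides powers of $\log(1/\epsilon)$. We take $\epsilon$ to be a sufficiently small power of $\frac12$.

**Theorem 3 (Upper Bound).** There is a learner of accuracy $\epsilon$ on the $(d,\sigma)$-diffuse distributions that uses $\tilde O(\epsilon^{-(d+1)})$ samples and outputs a menu.

The proof uses optimality twice. First, few bidders take large bets in a near-optimal menu, since otherwise withdrawing those bets would raise revenue. Second, few bidders are close to buying much more, since otherwise a rebate would raise revenue. These facts let us bound its revenue from below by a short sum of terms, in which the complicated terms have small variance.

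#### Coordinates

Put $A=d2^d\sigma\ge1$, and note that $\mathbb E\|y\|_1\le A$.

**Lemma 2 (Thin Slabs).** Let $\varphi$ be a maximum of finitely many affine functions whose gradients have sup-norm at least $2s$. Let $\psi$ be $s$-Lipschitz in each coordinate. Then $\Pr(\varphi(y)-\psi(y)\in I)\le A|I|/s$ for every interval $I$.

*Proof.* Sort the affine functions into $2d$ groups according to the index $i$ and the sign of a partial derivative of magnitude at least $2s$. The maximum over a group, minus $\psi$, is monotone in $y_i$ at rate at least $s$. On each line in that direction it lies in $I$ on a set of length at most $|I|/s$. Integrating over the other coordinates bounds the probability by $\sigma2^{d-1}|I|/s$. Sum over the groups. ∎

The learner spends half of its samples finding coordinates. These samples almost surely span the subspace. In the true coordinates, the fourth moments are $O(1)$, and Lemma 2 shows that every unit direction has variance $\Omega(1)$. By Chebyshev's inequality, except with probability $O(1/N)$, the empirical mean is $O(1)$ and the empirical covariance has eigenvalues $\Theta(1)$.

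On that event, standardizing the sample gives coordinates that differ from the true ones by an affine map whose linear part, inverse linear part and shift are $O(1)$. After a constant rescaling, they satisfy Assumption 1 with a larger constant $\sigma$. So we may assume that the coordinates are known.

We regard $q_c$ and $t_c$ as affine functions on $\mathbb R^d$. Since $q_c\in[0,1]$ almost surely, Lemma 2 gives $\|\nabla q_c\|_\infty\le2A$. Let $K$ be the set of beliefs in the subspace with $\|y\|_\infty\le R$, where $R=O(\log(1/\epsilon))$ is large enough that the envelope guarantees
$$\mathbb E\big[\epsilon^{-2}(1+\|y\|_1)\mathbf 1\{y\notin K\}\big]\le\epsilon. \tag{4}$$

#### Large Bets Are Rare

**Definition 5 (Stake).** The *stake* of a contract is $\|\nabla t_c\|_\infty$. A contract is *$s$-bounded* if its stake is at most $s$ and $t_c(0)\ge-2As$. For a given menu, $U^s$ is the utility from its contracts of stake at most $s$.

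**Lemma 3 (Moderate Stakes Suffice).** There is a menu $M$ with stakes at most $1/\epsilon$, revenue at least $\mathrm{OPT}-O(\epsilon)$, and $\mathbb EU_M\le1$. For every power of two $s\in[1,1/\epsilon]$, its contracts of stake at most $s$ are $s$-bounded, and $\mathbb E[U_M-U^s]=O(1/s)$.

*Proof.* By Lemma 1, start from a menu with revenue at least $\max\{\mathrm{OPT}-\epsilon,0\}$. Its utility $U$ has mean at most 1. Let $m(s)$ be the probability that the chosen stake exceeds $s$.

Deleting the contracts of stake above $s$ affects only the types who chose them. By (1), it changes each such type's payment by at least $U-U^s-1$. Revenue cannot rise by more than $\epsilon$, so
$$\mathbb E[U-U^s]\le m(s)+\epsilon. \tag{5}$$

Let $\varphi$ be the maximum of $-t_c$ over stakes above $2s$, and let $\psi$ be the maximum over stakes at most $s$. If the chosen stake exceeds $2s$, then $U\in[\varphi,\varphi+1]$ and $U^s\in[\psi,\psi+1]$. If also $U-U^s\le4$, then $\varphi-\psi\in[-1,5]$. Lemma 2, Markov's inequality and (5) give
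$$m(2s)\le\frac{6A}{s}+\frac{m(s)+\epsilon}{4}.$$
By induction from $m(1)\le1$, we get $m(s)\le24A/s+\epsilon$.

Let $M$ consist of the contracts of stake at most $1/\epsilon$. This loses at most $m(1/\epsilon)=O(\epsilon)$, and (5) gives the last claim. Finally, $-t_c(\mathbb Ey)\le\mathbb EU\le1$. So a contract of stake at most $s$ has $-t_c(0)\le1+As\le2As$. ∎

**Lemma 4 (Covering).** For $1\le s\le1/\epsilon$ and $\epsilon^2\le\eta\le s$, there is a set $\mathcal N(s,\eta)$ of continuous functions with
$$\log|\mathcal N(s,\eta)|=\tilde O\big((1+\eta^{-1/2})(s/\eta)^{d/2}\big)$$
such that the utility of every menu of $s$-bounded contracts is within $\eta$ of one of them on $[0,2]\times K$.

*Proof.* Use the variable $z=(v,\sqrt s\,y)$. Each $u_c$ is quadratic in $z$, with Hessian norm at most a constant $H$. Let $c(z)$ be the contract chosen at $z$, and put
$$g(z)=\nabla u_{c(z)}(z),\qquad S(z)=g(z)+(H+1)z.$$
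With $\delta=z'-z$, we have $U(z')\ge u_{c(z)}(z')\ge U(z)+g(z)\cdot\delta-H\|\delta\|_2^2/2$. Combining this with the same inequality for $z$ and $z'$ exchanged gives
$$0\le U(z')-u_{c(z)}(z')\le(S(z')-S(z))\cdot\delta-\|\delta\|_2^2\le\tfrac14\|S(z')-S(z)\|_2^2 .$$

The first coordinate of $S$ is $O(1)$, and the others are $\tilde O(\sqrt s)$. Divide its range into cubes of diameter $\sqrt\eta$, and keep one contract $c(z)$ for each cube that $S$ meets. This keeps $\tilde O((1+\eta^{-1/2})(s/\eta)^{d/2})$ contracts and lowers utility by at most $\eta/4$. Each kept $u_c$ has $2(d+1)$ coefficients of size $\tilde O(1/\epsilon)$. Rounding them to multiples of $\epsilon^3$ adds error at most $\eta/2$ and leaves $O(\log(1/\epsilon))$ bits per contract. ∎

#### Decomposing the Revenue

**Lemma 5 (Decomposition).** There are $J=\tilde O(1)$ finite classes $\mathcal F_1,\dots,\mathcal F_J$ of functions of the type, vanishing for $y\notin K$, and numbers $n_j\ge\ln(2J|\mathcal F_j|/\epsilon)$, such that
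$$n_j\|f\|_\infty=\tilde O(\epsilon^{-d})\quad\text{for all }f\in\mathcal F_j. \tag{6}$$
Given the coordinates, these do not depend on $\mu$. For every $\mu$ that is diffuse in these coordinates, there are $f_j\in\mathcal F_j$ with
$$n_j\,\mathbb Ef_j^2=\tilde O(\epsilon^{1-d}),\qquad\sum_j\mathbb Ef_j\ge\mathrm{OPT}-\tilde O(\epsilon), \tag{7}$$
and a menu $M^+$ with
$$t_{M^+}\ge\sum_jf_j\ \text{ for }y\in K,\qquad t_{M^+}\ge-\epsilon^{-2}(1+\|y\|_1)\ \text{ for }y\notin K. \tag{8}$$

*Proof.* Take $M$ from Lemma 3, and let $U,q,D_h$ refer to it. We construct the terms $f_j$ on $[0,1]\times K$. The class of a term consists of all functions of the same form that obey its stated uniform bound.

**Step 1: Layers.** For each integer $k\ge0$ such that $M$ has a stake above $4^k$, let $\varphi_k$ be the maximum of $-t_c$ over those contracts. Define the convex, piecewise affine function
$$w=2+\sum_k(\varphi_k+6\cdot2^k)^+ .$$
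With $a=6\cdot2^k$, the $k$th summand is at most $2a\mathbf 1\{|\varphi_k|\le a\}+2U$. Its mean is $O(1)$ by Lemma 2. Hence $\mathbb Ew=\tilde O(1)$. Also, $w$ is $\tilde O(1/\epsilon)$-Lipschitz and at most $\tilde O(1/\epsilon)(1+\|y\|_1)$.

Fix a grid on $[-R,R]^d$ with $\tilde O(1/\epsilon)$ points per side, fine enough that $|w(y)-w(\bar y)|\le1$ for the nearest grid point $\bar y$. The *layer* of $y\in K$ is $k(y)=\lfloor\log_2(w(\bar y)-1)\rfloor$. It lies in $\{0,\dots,k^*\}$ for a fixed $k^*$ with $2^{k^*}=\tilde O(1/\epsilon)$. Layers have three properties.

1. On layer $k$ we have $2^k\le w<2^{k+2}$. So this layer has probability $\tilde O(2^{-k})$.
2. On layer $k$, no value $v\le2$ chooses a stake above $4^k$. Such a choice would imply $\varphi_k\ge-2$, and hence $w\ge2^{k+2}$.
3. There are at most $\exp\tilde O(\epsilon^{1-d})$ possible functions $k(\cdot)$. By convexity of $w$, each sublevel set of $k(\cdot)$ meets each of the $\tilde O(\epsilon^{1-d})$ grid lines parallel to the first axis in an interval.

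**Step 2: Rebates.** Given $h_0,\dots,h_{k^*}\ge0$, attach to each contract $c\in M$ the rebate
$$\sum_kh_k\big(2^{-k}w(y)-1+q_c(y)\big)^+ .$$
This is a maximum of finitely many affine functions of $y$. It is implemented by a menu that adds one copy of $c$ for each of these functions, with the payment reduced by that function. Utility rises by at most $w\sum_kh_k2^{-k}$.

Fix a type, and let $h=0$, or $h=h_k$ for some $k$ with $w(y)\ge2^k$. The rebate equals $hq_c$ plus a nondecreasing function of $q_c$. The bidder therefore maximizes $u_c(v+h,y)$ plus a nondecreasing function of $q_c$, and his allocation is at least $q(v+h,y)$.

First use a single nonzero coefficient $h_k=a\ge\epsilon2^k$. No allocation falls, and revenue cannot rise by more than $O(\epsilon)$. By (1) and (2),
$$\mathbb E\big[v(D_a-q)\mathbf 1\{w\ge2^k\}\big]\le O(\epsilon)+a2^{-k}\,\mathbb Ew=\tilde O(a2^{-k}). \tag{9}$$

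Next let $M^+$ be the menu with $h_k=\epsilon2^k$ for every $k$. Its utility is at most $U+(k^*+1)\epsilon w$, which gives the second part of (8). On layer $k$, writing $h=\epsilon2^k$,
$$t_{M^+}\ge vD_h-U-4(k^*+1)h. \tag{10}$$

**Step 3: Allocation terms.** Fix a layer $k$ with $h=\epsilon2^k<1$, and put $s=\min\{4^k,1/\epsilon\}$. For each power of two $\eta\in[h^2,\frac12]$, property 2 gives $\tilde U\in\mathcal N(s,\eta)$ within $\eta$ of $U$ on this layer, for $v\le2$. Define
$$Q_\eta=\min\Big\{1,\ \min_{h\le a\le1}\frac{\tilde U(v+a,y)-\tilde U(v,y)+2\eta}{a}\Big\},\qquad Q_1=1.$$
Since $D_a$ is nondecreasing in $a$,
$$D_h\le Q_\eta\le\min\{1,\ D_a+4\eta/a\}\quad\text{for all }a\in[h,1]. \tag{11}$$
Thus $Z_\eta=Q_\eta-D_h$ lies between $0$ and $\min\{1,4\eta/h\}$.

Suppose $Z_\eta>z\ge8\eta$. Then $a=8\eta/z$ lies in $[h,1]$, and (11) gives $D_a-q>z/2$. By (9),
$$\mathbb E\big[v\mathbf 1\{Z_\eta>z\};\ \text{layer }k\big]=\tilde O(\eta2^{-k}z^{-2}).$$
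Integrate against $2z\,dz$ over $[0,1]$, using property 1 for $z<8\eta$. This gives
$$\mathbb E[v^2Z_\eta^2;\ \text{layer }k]=\tilde O(\eta2^{-k}).$$

Take as terms the functions $f=v(Q_\eta-Q_{2\eta})\mathbf 1\{\text{layer }k\}$. By the bounds above, property 3 and Lemma 4, each has
$$\|f\|_\infty\le\min\Big\{1,\frac{8\eta2^{-k}}{\epsilon}\Big\},\quad \mathbb Ef^2\le\min\{1,\tilde O(\eta2^{-k})\},\quad n=\tilde O\big(\epsilon^{1-d}+2^{kd}\eta^{-(d+1)/2}\big).$$
Because $\sqrt\eta\ge\epsilon2^k$,
$$\eta2^{-k}\cdot2^{kd}\eta^{-(d+1)/2}=(2^k/\sqrt\eta)^{d-1}\le\epsilon^{1-d}.$$
So these terms satisfy (6) and the first part of (7).

Together with the fixed term $v$, they sum to $vQ$, where $Q=Q_{h^2}$ on layers with $h<1$ and $Q=1$ on the others. On every layer,
$$q\le D_h\le Q\le D_h+4h. \tag{12}$$

**Step 4: Utility terms.** Write $U=\sum_sV_s$ over powers of two $s\in[1,1/\epsilon]$, where $V_1=U^1$ and $V_s=U^s-U^{s/2}$ otherwise. By Lemma 3, $V_s\ge0$, $\mathbb EV_s=O(1/s)$, and $V_s=\tilde O(s)$ on $K$.

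For each power of two $\eta\in[\epsilon,s]$, a difference of two members of $\mathcal N(s,\eta)$ is within $2\eta$ of $V_s$. Subtracting $2\eta$ and taking the positive part gives a function $V_{s,\eta}$ with
$$(V_s-4\eta)^+\le V_{s,\eta}\le V_s.$$
Put $V_{s,2s}=0$, and take as terms the functions $f=V_{s,2\eta}-V_{s,\eta}$. Each has $|f|\le V_s$ and $\|f\|_\infty=\tilde O(\eta)$, so $\mathbb Ef^2=\tilde O(\eta/s)$. By Lemma 4,
$$n\,\eta/s=\tilde O\big((1+\eta^{-1/2})(s/\eta)^{d/2-1}\big).$$
For $d=1$ this is $\tilde O(1)$, since $s\ge\max\{1,\eta\}$. For $d\ge2$ it is $\tilde O(\epsilon^{-1/2}\epsilon^{2-d})$. In both cases it is $\tilde O(\epsilon^{1-d})$, which gives the first part of (7). Multiplying by $s\le1/\epsilon$ gives (6).

These terms sum to a function between $-U$ and $-U+\gamma$, where $\gamma=4\epsilon(1+\log_2(1/\epsilon))$.

**Step 5: Summing.** Add a last term, $-\gamma-(4k^*+8)\epsilon2^{k(y)}$. It is $\tilde O(1)$ in absolute value and has $n=\tilde O(\epsilon^{1-d})$, so it too meets the bounds.

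By (10) and (12), $\sum_jf_j\le t_{M^+}$ on $K$. By (12) and property 1, $\sum_jf_j\ge vq-U-\tilde O(\epsilon)w$ on $K$. Here $vq-U=t_M\le1$, while $\Pr(y\notin K)\le\epsilon$ and $\mathbb Ew=\tilde O(1)$. Hence $\sum_j\mathbb Ef_j\ge\mathrm{Rev}(M)-\tilde O(\epsilon)$, which completes (7). ∎

#### The Learner

*Proof of Theorem 3.* Call a tuple in $\prod_j\mathcal F_j$ *admissible* if some menu satisfies (8) for it. This property does not involve $\mu$.

Put $\lambda_j=n_j/(\epsilon N)$. By (6) and (7), we can choose $N=\tilde O(\epsilon^{-(d+1)})$ so that $\lambda_j\|f\|_\infty\le\frac12$ on $\mathcal F_j$, and $\lambda_j\mathbb Ef_j^2\le\epsilon$ for the tuple of Lemma 5. Let $\hat{\mathbb E}$ be the average over $N$ fresh samples. The learner picks an admissible tuple maximizing
$$\sum_j\hat{\mathbb E}[f_j-\lambda_jf_j^2]$$
and outputs a menu that witnesses its admissibility.

For $|a|\le\frac12$, we have $e^{a-a^2}\le1+a$ and $e^{-a+a^2}\le1-a+4a^2$. Apply these with $a=\lambda_jf$, and use Markov's inequality on the product over the samples. For each $f\in\mathcal F_j$, each of the inequalities
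$$\hat{\mathbb E}[f-\lambda_jf^2]\le\mathbb Ef+\epsilon,\qquad\hat{\mathbb E}[f-\lambda_jf^2]\ge\mathbb Ef-4\lambda_j\mathbb Ef^2-\epsilon$$
then fails with probability at most $e^{-n_j}$. All of them hold with probability at least $1-\epsilon$.

On this event, the chosen tuple $(\hat f_j)$ and the tuple $(f_j)$ of Lemma 5 satisfy
$$\sum_j\mathbb E\hat f_j\ge\sum_j\mathbb Ef_j-6J\epsilon\ge\mathrm{OPT}-\tilde O(\epsilon).$$
By (8) and (4), the output earns at least $\sum_j\mathbb E\hat f_j-\epsilon$. Dividing $\epsilon$ by a suitable power of $\log(1/\epsilon)$ absorbs these losses and the failure probability of the coordinate step. ∎

### 3.4 Automated Design

The learner above searches exhaustively. With more samples, a linear program suffices.

**Theorem 4 (Learning by Linear Programming).** Accuracy $\epsilon$ on the $(d,\sigma)$-diffuse distributions is achievable from $N=\tilde O(\epsilon^{-(3d/2+5)})$ samples, by standardizing the beliefs and solving one linear program with at most $2|\Omega|N$ variables and $O(N^2+|\Omega|N)$ constraints.

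*Proof.* Find coordinates as before. Assign a $(1/\epsilon)$-bounded contract to each sampled type with belief in $K$, maximizing total expected payment subject to IC and IR among those types. This is a linear program. Let $\hat M$ consist of these contracts and the null contract, and output $\hat M_\epsilon$.

Take $\alpha=\epsilon$ in (3). For every menu $M'$ of $(1/\epsilon)$-bounded contracts, $-U_{M'}\le T_{M'}\le2$, so $|T_{M'}|=\tilde O(1/\epsilon)$ on $K$. On $K$, the function $T_{M'}$ is determined to within $2\epsilon$ by a member of $\mathcal N(1/\epsilon,\epsilon^2)$, a set whose logarithmic size is $\tilde O(\epsilon^{-1-3d/2})$.

By Hoeffding's inequality, with probability $1-\epsilon$ the empirical means of all the functions $T_{M'}\mathbf 1_K$ are within $O(\epsilon)$ of their true means. The same holds for $t_M\mathbf 1_K$, with $M$ from Lemma 3. The sampled types' choices from $M$ are feasible for the program. Therefore
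$$\mathbb E[T_{\hat M}\mathbf 1_K]\ge\hat{\mathbb E}[t_{\hat M}\mathbf 1_K]-O(\epsilon)\ge\hat{\mathbb E}[t_M\mathbf 1_K]-O(\epsilon)\ge\mathrm{OPT}-O(\epsilon).$$
By (3) and (4), $\mathrm{Rev}(\hat M_\epsilon)\ge\mathrm{OPT}-O(\epsilon)$. Rescale $\epsilon$. ∎

## 4 Related Work

**Unknown correlated distributions.** The single-bidder model with an external signal follows Albert, Conitzer, and Lopomo (2016). Treating the distribution as private information follows Albert, Conitzer, and Stone (2017), and parts (a) and (b) of Theorem 1 adapt their interior-point argument. The closest positive results are those of Fu et al. (2014), Yang and Bei (2021), and Albert et al. (2022). They use less informative samples than ours. They require finite type spaces, together with either a finite family of distributions or a quantitative condition on the correlation. Neeman (2004) showed that full extraction depends on beliefs determining preferences, which we do not assume.

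**Using the bidders' knowledge.** Caillaud and Robert (2005) and Azar, Chen, and Micali (2012) ask current bidders about one another. Feng, Hartline, and Li (2021) and Tang, Tao, and Wang (2026) sell to an informed buyer using a hidden sample. Here the information comes from past bidders and need not be hidden.

**Learning bidder distributions.** Dughmi, Han, and Nisan (2014) and Gonczarowski and Weinberg (2021) study the learning of multi-item mechanisms, without signal-contingent payments. The discount in (3) is standard in that literature; see Hart and Nisan (2025).

**Statistical tools.** Lemma 4 adapts the convex approximation arguments of Dudley (1974) and Bronshtein (1976), using the parametrization of Minty (1962). The selection rule combines chaining with a variance penalty, in the spirit of Audibert and Bousquet (2007) and Maurer and Pontil (2009). Theorem 2 uses the random signs of Assouad (1983).

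## 5 Conclusion

For a single bidder with diffuse, exactly reported beliefs, the dimension of those beliefs determines the rate at which optimal revenue can be learned. The strength of the correlation does not enter.

Weak correlation still has costs outside this model. Realized payments grow as beliefs draw together, and reports must be precise relative to the spread of beliefs. We leave open the cases of risk-averse, returning, or multiple bidders, and whether a polynomial-time learner can attain the exponent $d+1$.
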